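# Lower bounds on the coefficients of extended formulations for the maximum edge-weighted clique problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many families of facets with small coefficients are known for the maximum edge-weighted clique problem. This paper proves that an exact description needs very large coefficients, even if the number of inequalities is unlimited and many additional 0-1 variables are allowed. Let $n$ be the number of nodes and $b\le n/2$ the bound on the clique size. For an absolute constant $c>0$, every exact linear formulation with at most $(n/b)^{cb}$ such variables needs integer coefficients of size $(n/b)^{\Omega(b)}$. With polynomially many variables and $b\to\infty$, it needs coefficients of $n^{2-o(1)}$ bits, and the exponent 2 is optimal. If $b\le n/4$ and a linear matrix inequality is also allowed, then its order, the number of variables or some coefficient must be $(n/b)^{\Omega(\sqrt b)}$. For continuous additional variables, the same bounds hold for the ratio between the largest and smallest positive slack of an inequality. No complexity assumption is used.

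**Keywords:** Edge-weighted clique problem, Boolean quadric polytope, Extended formulations, Size of coefficients, Semidefinite programming.

## 1 Introduction

An instance of the maximum edge-weighted clique problem (MEWCP) is a complete graph on $n$ nodes, with real weights on its nodes and edges, together with an integer $b$. One looks for a clique of at most $b$ nodes with the largest total weight:

$$\max\quad \sum_i w_ix_i+\sum_{i<j}w_{ij}y_{ij} \tag{1a}$$

$$s.t.\quad \sum_i x_i\le b \tag{1b}$$

$$y_{ij}=x_ix_j\qquad\text{for } i<j \tag{1c}$$

$$x\in\{0,1\}^n. \tag{1d}$$

We write $\mathcal Q_{n,b}$ for the convex hull of the feasible points $(x,y)$. The polytope $\mathcal Q_{n,n}$ is the Boolean quadric polytope [20], which is affinely equivalent to the cut polytope on $n+1$ nodes [6].

Branch-and-cut algorithms for the MEWCP have motivated a long search for facets of $\mathcal Q_{n,b}$, see [14, 18, 13, 26, 7]. The ideal outcome of such a search is a theorem like that of Edmonds for matchings [9], in which exponentially many inequalities with small coefficients describe the whole polytope. One may ask whether the MEWCP admits such a theorem, perhaps after adding further 0-1 variables such as cubic products. Lower bounds on extension complexity do not settle this. They count inequalities, and they are exponential for matchings as well [23].

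In this paper, we show that the answer is negative. There is an absolute constant $c>0$ for which the following hold for exact formulations in 0-1 variables with integer coefficients, however many inequalities they have.

- If $b\le n/2$ and there are at most $(n/b)^{cb}$ variables, then coefficients of size $(n/b)^{\Omega(b)}$ are needed. The range is optimal up to the value of $c$, since one variable for each clique gives a simplex.
- If $b\to\infty$ and there are polynomially many variables, then coefficients of $n^{2-o(1)}$ bits are needed. For the cut polytope the bound is $\Omega(n^2/\log^3n)$ bits. Since $O(n^2\log n)$ bits suffice in the original space, the additional variables gain very little.
- If $b\le n/4$ and a linear matrix inequality with arbitrary real coefficients is added, then its order, the number of variables or a coefficient of the linear part is $(n/b)^{\Omega(\sqrt b)}$.

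These results concern exact descriptions. They do not say that inequalities with small coefficients give poor approximations. We also do not know whether the square root in the last bound is necessary.

Section 2 reviews earlier work and gives the definitions. Linear formulations are treated in Section 3 and semidefinite ones in Section 4.

## 2 Literature review

### 2.1 Inequalities with small coefficients

Djeumou Fomeni *et al.* [8] obtained the $(s,t)$ inequalities by weakening cubic inequalities, and showed how to separate them in $\mathcal O(n^3)$ time. For two nodes $s,t$ and disjoint sets $S,T$ of other nodes, the family includes

$$\sum_{i\in S}y_{is}+\sum_{i\in T}y_{it}\le |S|x_s+|T|x_t+(b-2-|S|-|T|)y_{st}. \tag{2}$$

Their facet properties for $\mathcal Q_{n,b}$ are studied in [7]. There are exponentially many inequalities (2), but the slack of each at any clique is an integer of size $O(n)$. We abstract this property as follows.

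An *extended formulation* of $\mathcal Q_{n,b}$ with $R$ variables is a finite system of affine inequalities $g(z)\ge0$ in $\mathbb R^R$ whose solution set is mapped onto $\mathcal Q_{n,b}$ by an affine map. An equation counts as two inequalities. For each clique $U$ with at most $b$ nodes, we fix any solution $z_U$ that is mapped to the incidence vector of $U$. The *slack ratio* of an inequality is

$$\rho(g)=\frac{\max_U g(z_U)}{\min\{g(z_U):g(z_U)>0\}},$$

with $\rho(g)=1$ if all these slacks are zero.

The formulation is *in 0-1 variables* if every $z_U$ is a 0-1 vector. In that case, an inequality whose coefficients and right-hand side are integers of absolute value at most $W\ge1$ satisfies

$$\rho(g)\le (R+1)W. \tag{3}$$

With unrestricted variables, a large coefficient can be hidden in a chain of equations $z_{j+1}=2z_j$. This does not change the slack ratio, so we state our theorems for $\rho$.

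### 2.2 Known lower bounds

Karp and Papadimitriou [15] showed that an NP-hard problem has no linear description whose members can be recognised in NP, unless NP = co-NP. Alon and Vũ [1], building on Håstad [12], constructed 0-1 simplices whose facet coefficients are close to the Hadamard bound. Such examples do not survive additional variables, since every simplex is an affine image of a standard one.

Fiorini *et al.* [10] proved that extended formulations of $\mathcal Q_{n,n}$ need $2^{\Omega(n)}$ inequalities. Superpolynomial semidefinite lower bounds are due to Lee *et al.* [17] and were strengthened by Kothari and Lin [16]. The stable set bound of Pelleriti and Pokutta [21] implies that $\mathcal Q_{n,n}$ needs semidefinite size $2^{\Omega(n)}$.

These results say little about coefficients. If all slacks are integers between $0$ and $W$, the interpolation argument of Gouveia *et al.* [11] gives a semidefinite formulation of order at most $(R+1)^W$. Hence $W=\Omega(n/\log R)$. We know of no stronger earlier bound that allows arbitrary additional variables. Corollary 1 gives $W\ge2^{\Omega(n+n^2/\log^3R)}$ for $R\le2^{cn/3}$.

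Our proofs borrow several ideas. Squares of linear forms serve as hard inequalities in [10]. Random embeddings that make arbitrary functions behave like polynomials of low degree appear in [25, 4, 17], and symmetrisation goes back to [19]. Chains of doubling weights are standard in lower bounds for threshold functions, including polynomial ones [3, 22]. The use of a non-negative form that is not a sum of squares, placed at a generic point, is due to Scheiderer [24]. Lemma 3 is a quantitative version of that idea.

## 3 Lower bound for linear formulations

**Theorem 1.** *There is an absolute constant $0<c\le10^{-4}$ with the following property. Let $b\le n/2$ and $2\le M\le n/b$. In every extended formulation of $\mathcal Q_{n,b}$ with at most $M^{cb}$ variables, more than $M^{cb}$ inequalities have slack ratio at least*

$$\rho_0=\max\left\{(n/b)^{b/80},\ 2^{\,cn^2/(b^3M)}\right\}.$$

*The same holds for formulations of $\mathcal Q_{n,b'}$ with $b\le b'\le n$.*

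Note that $M^{cb}+1\le\sqrt{\rho_0}$ whenever such a formulation exists. By (3), if it is in 0-1 variables and has integer coefficients, each of these inequalities has a coefficient of size at least $\sqrt{\rho_0}$. The bounds below therefore also hold for the coefficients of such formulations.

**Corollary 1.**

1. *If $b\to\infty$ and $b\le n$, every extended formulation of $\mathcal Q_{n,b}$ with $n^{O(1)}$ variables has an inequality of slack ratio at least $2^{n^{2-o(1)}}$.*
2. *Every extended formulation of the Boolean quadric polytope with $R\le2^{cn/3}$ variables has an inequality of slack ratio $2^{\Omega(n+n^2/\log^3R)}$.*
3. *For some $c'>0$, every extended formulation of the travelling salesman polytope on $n$ cities with at most $2^{c'\sqrt n}$ variables has an inequality of slack ratio $2^{\Omega(\sqrt n)}$.*

*Proof.* For the first part, let $R$ be the number of variables. Apply Theorem 1 with $\beta=\min\{b,\lfloor\log_2n\rfloor\}$ in place of $b$ and with $M=\max\{2,R^{1/(c\beta)}\}=n^{o(1)}$.

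For the second, take $M=2$, once with $b=\lfloor n/2\rfloor$ and once with $b=\lceil c^{-1}\log_2R\rceil$.

For the third, a Boolean quadric polytope on $\Omega(\sqrt n)$ nodes is an affine image of a face of the travelling salesman polytope [10]. Adding the equations of this face and keeping one tour for each clique increases no slack ratio. □

The dependence on $n$ and $M$ in Theorem 1 has the right form.

**Proposition 1.** *For $b\ge2$ and $1\le M\le n/b$, the polytope $\mathcal Q_{n,b}$ has an extended formulation in $O(n^3(eM)^b)$ 0-1 variables in which all slack ratios are $2^{O((n/M)^2\log b)}$.*

*Proof.* Let $n'=\lceil n/M\rceil$. A random set of $n'$ nodes contains a given feasible clique with probability at least $(eM)^{-b}$. Hence some $\lceil n(eM)^b\rceil$ such sets cover all feasible cliques.

The slack of a facet of $\mathcal Q_{n',b}$ at a vertex can be written as a 0-1 determinant of order at most $n'^2+1$, with at most $b^2+1$ ones in each row. By Hadamard's inequality, it is an integer of size $2^{O(n'^2\log b)}$. Now apply the disjunctive formulation of Balas [2] to the copies of $\mathcal Q_{n',b}$, assigning each clique to one copy. □

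### 3.1 Reduction to sums of non-negative functions

Call a function $h$ on cliques *valid* if it is an affine function of $(x,y)$ that is non-negative at all $2^n$ cliques. Let $V$ be a linear space of functions on the cliques with at most $b$ nodes, with $\dim V\le D$ for an integer $D$. A *decomposition* of $h$ is an identity $h=g_1+\dots+g_D$ on these cliques, in which every $g_i$ is a non-negative member of $V$.

In the next two propositions, $b\le n/2$ and $b$ exceeds a sufficiently large absolute constant.

**Proposition 2.** *If $D\le(n/b)^{b/200}$, there is a valid $h$ such that, in every decomposition of $h$, some term takes two positive values whose quotient lies between $(n/b)^{b/80}$ and $4^{n^2}$.*

**Proposition 3.** *Let $D\ge n$, and put*

$$k=\lfloor b/12\rfloor,\qquad \Gamma=2^kD,\qquad L=\lceil6\log_2\Gamma\rceil,\qquad \ell=2L+1,$$

$$B=\lceil\Gamma^{28/k}\rceil,\qquad p=\left\lfloor\frac{n}{48kB\ell}\right\rfloor,\qquad K=\ell p^2\le n^2.$$

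*If $p\ge2$, there is a valid $h$ such that, in every decomposition of $h$, some term takes two positive values whose quotient lies between $2^K$ and $4^K$.*

*Proof of Theorem 1.* Let $R=\lfloor M^{cb}\rfloor$. The polytope has dimension at least $n$, so $n\le R\le n^{cb}$. Thus $b\ge1/c$, which is large. Suppose that at most $R$ inequalities have slack ratio $\rho_0$ or more, and call them *exceptional*.

1. Regard each slack as a function on the cliques with at most $b$ nodes. Write each exceptional slack $g$ as a sum of $2n^2+2$ *pieces*, by dividing its support according to the residue of $\lfloor\log_2g\rfloor$ modulo $2n^2+2$. Two positive values of one piece differ by a factor less than $2$ or greater than $4^{n^2}$.

2. Let $V$ be spanned by these pieces and the affine functions of $z_U$. Its dimension is at most $R+1+R(2n^2+2)\le D:=R^4$. By Farkas' lemma, every valid $h$ is a non-negative combination of the constant $1$, the non-exceptional slacks and the pieces. By Carathéodory's theorem, $D$ terms suffice. So every valid $h$ has a decomposition in which no term takes two positive values with quotient in $[\rho_0,4^{n^2}]$.

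3. Since $D\le(n/b)^{b/200}$, Proposition 2 gives a contradiction when $\rho_0=(n/b)^{b/80}$.

4. In Proposition 3 we have $B=O(M^{1/3})$ and $\ell=O(b\log M)$, with absolute constants. Hence
$$K_0:=\frac{n^2}{(96kB)^2\ell}=\Omega\left(\frac{n^2}{b^3M}\right).$$
If $p<2$, then $K_0<\ell=O(b\log(n/b))$, so for small $c$ we are in the case of step 3. If $p\ge2$, then $K\ge K_0$, and for small $c$ Proposition 3 gives a contradiction in the remaining case. □

We shall construct valid functions with the following observation. Given disjoint *blocks* of nodes and a set of *forbidden pairs*, call a clique *proper* if it has exactly one node in each block, no other node, and no forbidden pair.

**Lemma 1.** *An affine function of $(x,y)$ that is non-negative on the proper cliques agrees on them with a valid function.*

*Proof.* Add a large multiple of the linearisation of
$$\sum_{\text{blocks }J}\Big(1-\sum_{i\in J}x_i\Big)^2+\sum_{i\text{ in no block}}x_i+\sum_{\{i,j\}\text{ forbidden}}y_{ij}.$$
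This expression is zero on proper cliques and at least $1$ on all others. □

From now on, inner products and norms $\|\cdot\|_2$ on a finite set refer to the uniform probability measure. The letter $C$ denotes absolute constants.

### 3.2 Proof of Proposition 2

Let $X=\{1,\dots,N\}^d$ with $N\ge2$. For $l\le d$ and $i\le N$, let $\gamma_{li}$ be independent standard Gaussian vectors in $\mathbb R^q$, and set

$$G(\xi)=d^{-1/2}\sum_{l=1}^d\gamma_{l\xi_l}\qquad(\xi\in X). \tag{4}$$

Let $\phi$ be the density of the centred Gaussian distribution with covariance $I/4$.

**Lemma 2.** *For every $v:X\to\mathbb R$ and every bounded measurable $\Psi:\mathbb R^q\to\mathbb R$,*
$$\mathbb E\,\langle v,\Psi\circ G\rangle^2\le\left(\|\Psi*\phi\|_\infty^2+|X|^{-1/7}\|\Psi\|_\infty^2\right)\|v\|_2^2.$$

*Proof.* Suppose that $\xi$ and $\xi'$ differ in at least $d/4$ coordinates. Given their common terms in (4), the vectors $G(\xi)$ and $G(\xi')$ are independent Gaussians with covariance at least $I/4$. Hence $|\mathbb E\,\Psi(G(\xi))\Psi(G(\xi'))|\le\|\Psi*\phi\|_\infty^2$.

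For the other pairs we use the bound $\|\Psi\|_\infty^2$. For fixed $\xi$ and uniform $\xi'$, the number $A$ of equal coordinates satisfies $\mathbb E N^A=(2-1/N)^d\le N^{3d/5}$. So $A>3d/4$ has probability at most $N^{-3d/20}\le|X|^{-1/7}$. The lemma follows by expanding the square and using $2|v(\xi)v(\xi')|\le v(\xi)^2+v(\xi')^2$. □

*Proof of Proposition 2.* Take $q=1$, $d=b$ and $N=\lfloor n/b\rfloor$, so that $|X|\ge(n/b)^{b/2}$ and $D\le|X|^{1/100}$. Identify $X$ with the cliques that take one node from each of $b$ blocks of size $N$. Then $G$ is a linear form in $x$, and its linearised square $h$ is valid.

Let $\psi\ge0$ be a smooth function supported on $[-1,1]$ with integral $1$. Put $\sigma=|X|^{-1/42}$ and $\psi_\sigma(u)=\psi(u/\sigma)/\sigma$. For a function $g$ on $X$, define
$$\Lambda(g)=\langle g,\psi_\sigma''\circ G\rangle.$$

1. Let $w$ be the orthogonal projection of $\psi_\sigma''\circ G$ on the restriction of $V$ to $X$. We have $\|\psi_\sigma''*\phi\|_\infty\le\|\phi''\|_\infty$ and $\|\psi_\sigma''\|_\infty\le C\sigma^{-3}$. Lemma 2, applied to an orthonormal basis, gives $\mathbb E\|w\|_2^2\le CD$. Also $\mathbb E\max_Xh\le\mathbb E\sum_{l,i}\gamma_{li}^2\le n$.

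2. Let $\phi_1$ be the standard Gaussian density. Integration by parts gives
$$\mathbb E\Lambda(h)=\int\psi_\sigma(u)\,\big(u^2\phi_1(u)\big)''\,du\ge\tfrac12,$$
because $\sigma$ is small and $2\phi_1(0)>1/2$. By linearity of expectation, we can fix the $\gamma_{li}$ so that, for an absolute constant $c_1>0$,
$$\Lambda(h)\ge c_1\left(1+\frac{\|w\|_2}{\sqrt D}+\frac{\max_Xh}{n}\right).$$

3. In any decomposition of $h$, some term $g$ has $\Lambda(g)\ge\Lambda(h)/D$. Since $\Lambda(g)=\langle g,w\rangle$, we get $\max_Xg\ge\|g\|_2\ge c_1D^{-3/2}$.

4. The function $\psi_\sigma''$ vanishes outside $[-\sigma,\sigma]$. So there is a point $\xi$ with $|G(\xi)|\le\sigma$ and
$$g(\xi)\ge\frac{\sigma^3\Lambda(g)}{C}\ge\frac{c_1\sigma^3\max_Xh}{CnD}.$$
At this point, $g(\xi)\le h(\xi)\le\sigma^2$.

The quotient $\max_Xg/g(\xi)$ is therefore at least $c_1\sigma^{-2}D^{-3/2}\ge|X|^{1/40}\ge(n/b)^{b/80}$. It is at most $O(nD\sigma^{-3})\le4^{n^2}$. □

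### 3.3 Proof of Proposition 3

If a polynomial lies between $0$ and the square of a linear form, then its Hessian at the origin is proportional to the Hessian of that square. We prove an approximate, discrete version of this fact for the members of $V$, using a form whose coefficients range from $1$ to $2^K$. Each exponent is stored in a pair of nodes, which allows $K$ to be nearly $n^2$.

*Proof.* Put $m=6k$.

**1. The valid function.** Call $\tau=(\tau_1,\dots,\tau_m)$ *admissible* if each entry is $0$ or $\pm2^j$ for an integer $0\le j\le K$, and the exponents of its non-zero entries differ by at most $L$. The *first label* of $\pm2^j$ consists of its sign and $j\bmod\ell p$. Its *second label* consists of its sign and $j\bmod\ell(p+1)$. Both labels of $0$ are a special symbol.

For each of the $m$ positions we reserve two blocks, one for first labels and one for second labels, with $B$ nodes for each label. This takes at most $8mB\ell p\le n$ nodes. Independently in each block, we match the nodes with the pairs (label, copy number in $\{1,\dots,B\}$) by a uniformly random bijection.

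An *encoding* of an admissible $\tau$ is obtained by choosing a copy number for each position $l$, and taking the two nodes with that copy number and the labels of $\tau_l$. It is a clique with $2m\le b$ nodes. We forbid every pair of nodes that lies in no encoding.

The labels of any proper clique are those of an admissible vector. Indeed, its two nodes at position $l$ are not a forbidden pair, so they carry the labels of some value $\tau_l$. Suppose that $\tau_l$ and $\tau_{l'}$ are non-zero, with exponents $j$ and $j'$. The first labels give $j-j'\equiv r\pmod{\ell p}$ and the second give $j-j'\equiv r'\pmod{\ell(p+1)}$, for some $|r|,|r'|\le L$. Reducing modulo $\ell=2L+1$ shows that $r=r'$. Since $\ell p(p+1)>K+L$, it follows that $j-j'=r$.

Moreover, in an admissible vector, the first label of $\tau_l$ and the second label of $\tau_{l'}$ determine $\tau_l\tau_{l'}$. For non-zero entries they give $j-j'$ modulo $\ell$, hence $j-j'$, hence $j$ modulo both $\ell p$ and $\ell(p+1)$, and hence $j$ and $j'$.

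Thus $(\sum_l\tau_l)^2$ is linear in $y$ on the proper cliques. By Lemma 1, there is a valid $h$ that equals $(\sum_l\tau_l)^2$ on every encoding of $\tau$.

**2. High differences are small.** The *profile* $\nu$ of $\tau$ records the number $\nu_a$ of entries equal to $a$, for each $a\ne0$. Write $e_a$ for a unit profile, $|\nu|=\sum_a\nu_a$ and $t(\nu)=\sum_aa\nu_a$.

Let $\mathcal G=\{g\in V:0\le g\le h\}$. For $g\in\mathcal G$, let $\varphi_g(\nu)$ be the average of $g$ over all encodings of all admissible vectors with profile $\nu$. Then

$$0\le\varphi_g(\nu)\le t(\nu)^2. \tag{5}$$

Put $\Delta_a\varphi(\nu)=\varphi(\nu+e_a)-\varphi(\nu)$. Suppose that $t(\nu)=0$ and that $\nu+e_{a_1}+\dots+e_{a_s}$ is the profile of an admissible vector. We claim that, over the random bijections,

$$\mathbb E\max_{g\in\mathcal G}\left|\Delta_{a_1}\cdots\Delta_{a_s}\varphi_g(\nu)\right|\le\sqrt D\left(\frac2{\sqrt B}\right)^s\big(|a_1|+\dots+|a_s|\big)^2. \tag{6}$$

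The difference is an average over the ways of placing the entries of $\nu$ and $a_1,\dots,a_s$ in distinct positions. Fix one placement, and fix the copy numbers outside the $s$ positions of the $a_r$. In the position of $a_r$, allow the value $0$ or $a_r$ and any copy number. This gives a set $\Omega$ of $(2B)^s$ encodings. The corresponding term of the average is $2^s\langle g,\chi\rangle$, taken on $\Omega$. Here $\chi=\pm1$ according to the parity of the number of these $s$ positions that hold $0$.

For each $r$ and each copy number, toss a fair coin. On heads, exchange the two nodes that encode $0$ in the position of $a_r$ with the two that encode $a_r$. This preserves the distribution of the bijections and leaves the set $\Omega$ unchanged. It multiplies $\chi$ by a random sign on each of the $B^s$ classes of $\Omega$ defined by the copy numbers, and the signs of different classes are uncorrelated.

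Consequently, over the coins, $\mathbb E\langle v,\chi\rangle^2\le B^{-s}\|v\|_2^2$ for every function $v$ on $\Omega$. The projection of $\chi$ on the restriction of $V$ to $\Omega$ therefore has expected norm at most $\sqrt{D/B^s}$. Since $0\le g\le h\le(\sum_r|a_r|)^2$ on $\Omega$, claim (6) follows.

**3. Approximation by polynomials.** For $a=2^i$, put $u_i=e_a+e_{-a}$ and $u_i'=e_{2a}+2e_{-a}$. Then

$$t(u_i)=t(u_i')=0\qquad\text{and}\qquad e_{2a}-2e_a=u_i'-2u_i. \tag{7}$$

Call $(\nu,i)$ *relevant* if, for some $L\le j<K$ and $0\le r\le k$, we have $j-L<i\le j$ and $\nu\in\{ru_j,ru_j'\}$. For such a pair, let $Z$ be the set of profiles $\zeta$ supported on $\{a,-a,2a\}$ with $|\nu|+|\zeta|\le m$. Every $\nu+\zeta$ is the profile of an admissible vector.

There are at most $KL\cdot2(k+1)(m+1)^3\le n^7$ triples $(\nu,i,\alpha)$ with $(\nu,i)$ relevant and $\alpha\in Z$. For those with $|\alpha|>k$, divide (6) by $4^i$ and add the results. As $2m\le n$, we can fix the bijections so that
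$$|\Delta^\alpha\varphi_g(\nu)|\le n^9\sqrt D\,(2/\sqrt B)^k\,4^i$$
for all these triples and all $g\in\mathcal G$.

Now fix $g\in\mathcal G$ and write $\varphi=\varphi_g$. Newton's formula states that
$$\varphi(\nu+\zeta)=\sum_{\alpha\le\zeta}\binom\zeta\alpha\Delta^\alpha\varphi(\nu).$$
The terms with $|\alpha|\le k$ form a polynomial $\Pi(\zeta)$ of degree at most $k$. The binomial coefficients sum to at most $2^m$, and $2^{7k}n^9\sqrt D\,B^{-k/2}\le\Gamma^{10}\Gamma^{-14}$. Hence, with $\delta=\Gamma^{-4}$,

$$|\varphi(\nu+\zeta)-\Pi(\zeta)|\le\delta\,4^i\qquad\text{for all }\zeta\in Z. \tag{8}$$

**4. First derivatives nearly vanish.** Every univariate polynomial $P$ of degree at most $k$ satisfies
$$P'(0)=\sum_{s=1}^k\frac{(-1)^{s-1}}s\Delta^sP(0)=\sum_{r=0}^k\theta_rP(r),$$
for fixed numbers $\theta_r$ with $\Theta:=\sum_r|\theta_r|\le2^{k+1}$. Define $\partial_u\varphi(\nu)=\sum_r\theta_r\varphi(\nu+ru)$. Applied to $\Pi$, this formula gives the true directional derivative, which is linear in $u$.

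Let $L\le j<K$ and $\nu\in\{ru_j,ru_j'\}$ with $0\le r\le k$. Let $j-L<i\le j$ and $a=2^i$. By (5) and (7), we have $\partial_{u_i}\varphi(\nu)=\partial_{u_i'}\varphi(\nu)=0$. All profiles involved have size at most $6k=m$. So (7) and (8) give
$$|\partial_{e_{2a}}\varphi(\nu)-2\partial_{e_a}\varphi(\nu)|\le6\Theta\delta\,4^i.$$

The numbers $\eta_i=2^{-i}\partial_{e_{2^i}}\varphi(\nu)$ thus satisfy $|\eta_{i+1}-\eta_i|\le3\Theta\delta2^i$. At the lowest index, (5) and $k^22^{-L}\le\delta$ give
$$|\eta_{j-L+1}|\le\Theta k^22^{j-L+1}\le2\Theta\delta2^j.$$
Summing over $i$, we find that $|\eta_j|$ and $|\eta_{j+1}|$ are at most $8\Theta\delta2^j$. Therefore

$$|\partial_v\varphi(\nu)|\le16\Theta\delta\,4^j\qquad\text{for }v\in\{e_{2^j},e_{2^{j+1}}\}. \tag{9}$$

**5. Second derivatives agree at all scales.** Put
$$H(u,v)=\sum_{r,r'=0}^k\theta_r\theta_{r'}\varphi(ru+r'v),\qquad\kappa_j(g)=\frac{H(e_{2^j},e_{2^j})}{2\cdot4^j}.$$

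Let $L\le j<K$ and $a=2^j$, and let $\Pi$ be the polynomial for the relevant pair $(0,j)$. If $\varphi$ is replaced by $\Pi$, then $H$ becomes the Hessian of $\Pi$ at the origin, a symmetric bilinear form. By (7), that form satisfies
$$H(e_{2a},e_{2a})-4H(e_a,e_a)=H(u_j',e_{2a})+2H(u_j',e_a)-2H(u_j,e_{2a})-4H(u_j,e_a).$$

By (8), this identity holds for $\varphi$ with error at most $14\Theta^2\delta4^j$. Since $H(u,v)=\sum_r\theta_r\partial_v\varphi(ru)$, inequality (9) bounds its right-hand side by $144\Theta^2\delta4^j$ in absolute value. It follows that $|\kappa_{j+1}(g)-\kappa_j(g)|\le20\Theta^2\delta$. Hence

$$|\kappa_K(g)-\kappa_L(g)|\le20n^2\Theta^2\delta\le\frac1{2D}\qquad\text{for all }g\in\mathcal G. \tag{10}$$

**6. Conclusion.** The terms of a decomposition of $h$ belong to $\mathcal G$, and their averages add up to $t(\nu)^2$. Their values of $\kappa_L$ therefore add up to $1$. Some term $g$ has $\kappa_L(g)\ge1/D$, and then $\kappa_K(g)\ge1/(2D)$ by (10).

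For each $j\in\{L,K\}$, there is consequently an encoding with profile $re_{2^j}$, $r\le2k$, at which
$$\Gamma^{-2}4^j\le\frac{4^j}{D\Theta^2}\le g\le h\le4k^24^j\le\Gamma^24^j.$$
The quotient of these two values of $g$ is within a factor $\Gamma^4\le2^L$ of $4^{K-L}$. As $p\ge2$ gives $K\ge8L$, it lies between $2^K$ and $4^K$. □

## 4 Lower bound for semidefinite formulations

The hard inequalities of Section 3 come from squares, which semidefinite constraints can represent. We now allow the formulation to contain, in addition to its linear inequalities, a constraint $S(z)\succeq0$. Here $S$ is any affine map to real symmetric matrices.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $b\le n/4$ and $b\le b'\le n$. Suppose that $\mathcal Q_{n,b'}$ has an extended formulation with at most $R$ variables, consisting of a linear matrix inequality of order at most $R$ and finitely many linear inequalities of slack ratio at most $R$. Then $R\ge(n/b)^{c\sqrt b}$.*

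The quartic form
$$f(u)=u_1^2u_2^2+u_2^2u_3^2+u_3^2u_1^2+u_4^4-4u_1u_2u_3u_4$$
is non-negative and is not a sum of squares of polynomials [5]. The sums of squares of polynomials of degree at most $9$ form a closed cone, so a linear functional separates $f$ from it. Writing this functional as a combination of point evaluations, we obtain finitely many points $u^{(j)}\in[-1,1]^4$ and real numbers $\mu_j$ with

$$\sum_j\mu_jf(u^{(j)})=-1,\qquad\sum_j\mu_jP(u^{(j)})^2\ge0\quad\text{whenever }\deg P\le9. \tag{11}$$

We fix these once and for all. Below, $R$ is large, and the exponents in $R^{O(1)}$ are absolute constants.

**Lemma 3.** *Let $F$ be a smooth map from $[-1,2]^4$ to the positive semidefinite matrices of order at most $R$. Suppose that its entries and their partial derivatives up to order $10$ are bounded by $R^3$. Let $1/\varepsilon$ be a positive integer. Then, for all $a\in[0,1]^4$ outside a set of measure at most $1/R$,*
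$$\sum_j\mu_jF(a+\varepsilon^2u^{(j)})\succeq-R^{O(1)}\varepsilon^{10}I.$$

*Proof.* Divide $[0,1]^4$ into cubes of side $\varepsilon$. It suffices to treat one cube, whose points we write as $a=a_0+\varepsilon v$ with $v\in[0,1]^4$.

1. Take the Taylor polynomial of degree $9$ of $F(a_0+\varepsilon v)$ and add a multiple $R^{O(1)}\varepsilon^{10}$ of the identity. This gives a polynomial matrix $A(v)$ that is positive definite on $[-1,2]^4$ and is within $R^{O(1)}\varepsilon^{10}$ of $F(a_0+\varepsilon v)$ there.

2. Write $A=T^{\mathsf T}T$ with $T$ upper triangular. For $i\le l$ we have
$$T_{il}=\frac{m_{il}}{\sqrt{m_{i-1,i-1}\,m_{ii}}},$$
where $m_{00}=1$ and $m_{il}$ is the minor of $A$ on rows $1,\dots,i$ and columns $1,\dots,i-1,l$. Each minor is a polynomial of degree at most $9R$. Also $|T_{il}(v)|\le\sqrt{A_{ll}(v)}\le R^{O(1)}$.

3. A univariate polynomial $P$ of degree at most $9R$ satisfies $|P'|\le\lambda|P|$ outside a set of measure at most $2(9R)^2/\lambda$. This follows by writing $P'/P$ as a sum over the roots, and is trivial for $P=0$. Apply it in each coordinate direction to the $R^{O(1)}$ partial derivatives, of all orders, of the minors. For a suitable $\lambda=R^{O(1)}$, all $v$ outside a set of measure $1/R$ satisfy all these inequalities. By induction on $|\alpha|$, such a point satisfies
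$$|\partial^\alpha m_{il}(v)|\le\lambda^{|\alpha|}|m_{il}(v)|\qquad\text{for all }\alpha,i,l.$$

4. On the complex polydisc of radius $1/(16\lambda)$ about such a point, each minor changes by at most $(e^{1/4}-1)|m_{il}(v)|\le|m_{il}(v)|/3$. So $T_{il}$ extends holomorphically to this polydisc and is bounded there by $2|T_{il}(v)|$.

5. If $32\lambda\varepsilon>1$, the assertion follows from the bound on $F$. Otherwise, Cauchy's estimates give a polynomial matrix $\widetilde T(u)$ of degree at most $9$ that is within $R^{O(1)}\varepsilon^{10}$ of $T(v+\varepsilon u)$ for $u\in[-1,1]^4$. Thus $F(a+\varepsilon^2u)$ is within $R^{O(1)}\varepsilon^{10}$ of $\widetilde T(u)^{\mathsf T}\widetilde T(u)$. By (11), $\sum_j\mu_j\widetilde T(u^{(j)})^{\mathsf T}\widetilde T(u^{(j)})\succeq0$. □

*Proof of Theorem 2.* Suppose that $R<(n/b)^{c\sqrt b}$. Since $R\ge n$, this forces $b$ and $R$ to be large when $c$ is small.

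**1. The valid function.** Let $d=\lfloor\sqrt b\rfloor$, $N=\lfloor\sqrt{n/b}\rfloor$ and $X=\{1,\dots,N\}^d$. Then $|X|\ge(n/b)^{\sqrt b/8}\ge R^{1/(8c)}$.

For each set of one or two coordinates, form a block whose nodes are the assignments to those coordinates. Forbid pairs of inconsistent assignments. There are at most $b$ blocks and $n$ nodes, and the proper cliques correspond to the points of $X$. On them, any function of four coordinates is affine in $(x,y)$.

Let $G$ be as in (4) with $q=4$, and let $a$ be an independent uniform point of $[0,1]^4$. By Lemma 1, the function $h(\xi)=f(G(\xi)-a)$ is the restriction to $X$ of a valid function.

**2. Duality.** Restrict the formulation to the affine hull of the points $z_\xi$, $\xi\in X$, and remove the common kernel of the matrices $S(z_\xi)$. Choose a convex combination $\bar z$ of these points that maximises $\det S(\bar z)$, and change basis so that $S(\bar z)=I$. The optimality condition gives $\operatorname{tr}S(z_\xi)\le R$ for all $\xi$.

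The point $\bar z$ is feasible and satisfies the matrix inequality strictly, so strong duality holds. Together with Carathéodory's theorem, it gives

$$h(\xi)=\operatorname{tr}\big(YS(z_\xi)\big)+\sum_{i=1}^{R+1}g_i(\xi)\qquad(\xi\in X). \tag{12}$$

Here $Y\succeq0$, and each $g_i$ is a non-negative multiple of $1$ or of the slack of a linear inequality. Averaging with the weights of $\bar z$ shows that $\operatorname{tr}Y\le\max_Xh$.

**3. Smoothing.** Let $\varepsilon=\lceil R\rceil^{-C_0}$ for a large integer constant $C_0$, and put $s=\varepsilon^2$ and $\sigma=s^2$. We choose $c$ after $C_0$, so that $|X|^{1/7}\ge\sigma^{-36}$. Let $\psi\ge0$ be smooth, supported on $[-1,1]^4$ and of integral $1$, and let $\psi_\sigma(u)=\sigma^{-4}\psi(u/\sigma)$. For a function $v$ on $X$, define
$$F_v(u)=\langle v,\psi_\sigma(G-u)\rangle,\qquad\Lambda(v)=\sum_j\mu_jF_v(a+su^{(j)}).$$

Lemma 2 gives $\mathbb E|\partial^\alpha F_v(u)|\le C\|v\|_2$ for every fixed $v$ and $u$ and all $|\alpha|\le14$. On the box $[-1,2]^4$, any smooth $F$ satisfies
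$$\sup|F|\le C\sum_{\alpha\in\{0,1\}^4}\int|\partial^\alpha F|,$$
by the fundamental theorem of calculus in each coordinate. So the largest absolute value on this box of a derivative of $F_v$ of order at most $10$ has expectation at most $C\|v\|_2$.

Let $V$ be the space of affine functions of $z_\xi$ on $X$, and apply this bound to an orthonormal basis of $V$. Note also that $\mathbb E\max_X\|G\|^2\le4dN\le4R$. By Markov's inequality, the following hold with probability $1-O(1/R)$:

- for every $v\in V$, the derivatives of $F_v$ of orders $0,\dots,10$ are bounded on the box by $R^2\|v\|_2$;
- $\max_Xh\le CR^4$.

We assume these in the next two steps.

**4. The matrix term.** The entries of $S(z_\xi)$ belong to $V$ and are bounded by $R$. Their smoothings form a positive semidefinite matrix function, to which Lemma 3 applies. Except with probability $1/R$ over $a$, the value of $\Lambda$ on the first term of (12) is therefore at least $-R^{O(1)}s^5$.

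**5. The linear terms.** Suppose that $g_i$ vanishes at every $\xi$ with $\|G(\xi)-a\|_\infty\le2\sigma$. Then $F_{g_i}$ vanishes near $a$. As $0\le g_i\le h$, Taylor's theorem gives $|\Lambda(g_i)|\le R^{O(1)}s^{10}$.

Otherwise, $g_i$ has a positive value of at most $C\sigma^4$. The bound on slack ratios gives $\max_Xg_i\le CR\sigma^4$, and so $|\Lambda(g_i)|\le R^{O(1)}s^8$.

Adding the terms of (12), we conclude that

$$\Lambda(h)\ge-R^{O(1)}s^5\qquad\text{with probability }1-O(1/R). \tag{13}$$

**6. The contradiction.** By homogeneity of $f$, we have $s^{-4}\Lambda(h)=\langle1,\Phi(G-a)\rangle$, where
$$\Phi(u)=f(u/s)\sum_j\mu_j\psi_\sigma(u-su^{(j)}).$$
This function is supported within distance $O(s)$ of the origin. It satisfies $\int|\Phi|\le C$ and $\|\Phi\|_\infty\le C\sigma^{-4}$, and (11) gives $\int\Phi=-1+O(s)$.

The standard Gaussian density is Lipschitz and is bounded below on $[0,1]^4$. Hence $s^{-4}\Lambda(h)$ has expectation at most $-c_2$, for an absolute constant $c_2>0$. By Lemma 2, its second moment is at most $C$. The Cauchy–Schwarz inequality then shows that $\Lambda(h)\le-c_2s^4/2$ with probability at least $c_2^2/(4C)$. For sufficiently large $C_0$ and $R$, this contradicts (13). □
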